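# Which MR Scans Can Graph Cuts Solve? A Dichotomy for Cartesian Sampling with Nonnegative Coil Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

*Reconstructing an accelerated MR scan under a Markov Random Field prior leads to an energy with non-submodular cross terms. These terms depend on which lines of k-space are acquired. We determine which sets of lines make exact minimization tractable, for real images and nonnegative sensitivity maps. If the real part of the point spread function has no positive sidelobe, one graph cut finds the global minimum, for any convex separation cost and any single-pixel priors. Shifting the usual SENSE pattern by one line achieves this at accelerations 2, 3 and 4. Such masks are described by the circulant graphs with least eigenvalue at least −2, and none has acceleration above 4. Our main result is the converse. With a bounded number of overlapping coils, minimization is NP-hard along every efficiently constructible sequence of other masks, even with two intensities. If the encoding matrix is injective, hardness holds without single-pixel priors.*

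## 1. Introduction

A magnetic resonance (MR) scanner measures the Fourier transform of an image one line at a time, so skipping lines shortens the scan. The price is aliasing. Distant pixels are superimposed, and must be separated using several receiver coils and some prior knowledge. Raj, Singh and Zabih [14] supplied this knowledge through a Markov Random Field (MRF). Their obstacle was that each pair of aliased pixels adds a cross term to the energy, and these terms are not submodular. They therefore used the construction of Hammer *et al.* [7], brought into vision by Kolmogorov (see [9]), which can leave pixels undecided.

The cross terms, however, are determined by the set of acquired lines, called the *mask*, and the operator chooses the mask. If we keep the even lines, the two halves of the image are added. If we keep the odd lines they are subtracted, and every cross term changes sign. For which masks, then, can the maximum a posteriori (MAP) image be computed exactly?

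We answer this question for real images and a bounded number of nonnegative, overlapping sensitivity maps. Section 2 defines the problem, and section 3 isolates the masks whose cross terms are submodular. In section 4 we show that one graph cut suffices for these masks when the separation cost is convex, and we classify them. Section 5 contains the main work: it proves that all remaining masks lead to NP-hard problems, however irregular they are and however slightly they violate submodularity. Section 6 applies the results to common scans.

## 2. The mask selection problem

The image $\mathbf x$ has $N\times N$ pixels $p=(u,v)$, where $u\in\{0,\dots,N-1\}$ is the column and $v$ is the row. Intensities lie in $\{0,\dots,K-1\}$. A mask is a nonempty set $\Omega\subseteq\mathbb Z_N$, and its acceleration is $R=N/|\Omega|$. With $\omega=e^{2\pi i/N}$, coil $l$ measures

$$(H\mathbf x)_l(k,v)=\sum_u S_l(u,v)\,x_{(u,v)}\,\omega^{-ku},\qquad k\in\Omega .$$

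Standard SENSE [13] takes $\Omega$ to be the multiples of $R$.

We assume $S_l\ge 0$ and $\sum_l S_l(p)^2\le 1$. Nonnegativity agrees with the cross terms of [14, equation (10)], which use the magnitudes of the maps. Put

$$Q(p,q)=\sum_l S_l(p)S_l(q).$$

For the hardness results we fix constants $L$ and $\eta>0$. We call the maps *admissible* if there are at most $L$ coils and they overlap, in the sense that $Q(p,q)\ge\eta$ whenever $p,q$ share a row. The maps need not be smooth.

The MAP image minimizes

$$E(\mathbf x)=\frac1N\|\mathbf y-H\mathbf x\|^2+\sum_pU_p(x_p)+\sum_{(p,q)\in\mathcal N_s}V(x_p-x_q).\tag{1}$$

Here $\mathcal N_s$ is the 4- or 8-connected neighborhood system and $V$ is the separation cost. The single-pixel priors $U_p$ are arbitrary. They may express tissue classes or sparsity, and they are zero in [14].

Both $U$ and $V$ are given as tables. The maps are rational, and all other numbers lie in $\mathbb Q(\omega,i)$. This field has degree at most $2N$, so exact arithmetic and comparisons take polynomial time.

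### 2.1. Related work

Graph cut methods for (1) with the standard mask appear in [14, 15]. Their guarantees concern a single expansion move [1]. Xu and Fan [23] prove recovery bounds for an expansion-based method under a restricted isometry condition, but do not compute the minimum.

Submodular energies with ordered labels reduce to a minimum cut [8, 17]. In multiuser detection, binary least squares is known to be a cut problem when all cross-correlations are nonpositive, and codes can be chosen to ensure this [16, 20]. Theorem 1 carries that idea over to MR. Asymmetric sampling is known to improve the conditioning of real-valued reconstruction [22], and Defazio [5] advocates the one-line shift because it exploits conjugate symmetry. We know of no earlier link between this shift and submodularity.

Existing hardness results for discrete energies [12, 19] let the reduction choose which variables interact. That freedom is absent here, since the mask and the coils fix every cross term. To our knowledge, both the classification of masks and the matching hardness theorem are new.

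## 3. The cross terms of a mask

### 3.1. Likelihood function

Up to linear and constant terms, the first term of (1) is $\mathbf x^tA\mathbf x$, where $A=\frac1N\operatorname{Re}(H^*H)$. Pixels in different rows do not interact. For $p=(u,v)$ and $q=(u',v)$,

$$A(p,q)=a(u-u')\,Q(p,q),\qquad a(t)=\frac1N\sum_{k\in\Omega}\cos\frac{2\pi kt}N .$$

Thus $a$ is the real part of the point spread function. For sets of pixels we write $A(P,P')=\sum_{p\in P,\,q\in P'}A(p,q)$. Parseval's identity gives $0\preceq A\preceq I$, so

$$|A(P,P')|\le\sqrt{|P|\,|P'|}.\tag{2}$$

### 3.2. Choice of mask

We call $\Omega$ **submodular** if $a(t)\le0$ for all $t\ne0$ in $\mathbb Z_N$.

Suppose $R\ge2$ divides $N$, and let $\Omega=\{k: k\equiv s \bmod R\}$. Then $a$ vanishes except at multiples of $N/R$, where

$$a(jN/R)=\frac1R\cos\frac{2\pi sj}R .$$

For the standard choice $s=0$ these values are all positive. For $s=1$ and $0<j<R$, the cosines are $-1$ when $R=2$, are $-\frac12,-\frac12$ when $R=3$, and are $0,-1,0$ when $R=4$. These three shifted masks are therefore submodular.

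The shift does not amplify noise. Let $A_s$ be the matrix for offset $s$, and let $\Delta=\operatorname{diag}(\omega^u)$. Then $A_1=\frac12(\Delta A_0\Delta^*+\Delta^*A_0\Delta)$. If $A_0$ is invertible, operator convexity of the inverse gives $A_1^{-1}(p,p)\le A_0^{-1}(p,p)$. So the variance of the real least squares estimate does not increase at any pixel.

## 4. Exact minimization via graph cuts

A quadratic function of binary variables can be minimized by one cut if every product of two distinct variables has a nonpositive coefficient [10]. Call an $\alpha$-expansion *upward* if only pixels below $\alpha$ may change, and *downward* if only pixels above $\alpha$ may change.

**Theorem 1** *Let $\Omega$ be submodular and the maps nonnegative.*

1. *If $V$ is convex, one minimum cut on $(K-1)N^2+2$ nodes gives a global minimum of (1).*
2. *If $V$ is a metric, one minimum cut gives the optimal upward $\alpha$-expansion of any image. The same holds for downward expansions.*

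PROOF: For part 1, follow [8, 17] and put $b_{p,i}=[x_p\ge i]$ for $1\le i<K$. Edges of infinite capacity enforce $b_{p,i}\ge b_{p,i+1}$. Any function of $x_p$ alone is affine in these variables. A cross term gives $b_{p,i}b_{q,j}$ the coefficient $2A(p,q)\le0$. A separation cost gives it the coefficient $2V(i-j)-V(i-j-1)-V(i-j+1)\le0$.

For part 2, let $b_p=1$ mean that $p$ moves to $\alpha$. The separation costs are submodular by the triangle inequality. A cross term gives $b_pb_q$ the coefficient $2A(p,q)(\alpha-x_p)(\alpha-x_q)$. This is nonpositive, because the last two factors have the same sign. ■

Part 1 covers total variation and the two-label Potts model. Part 2 covers the Potts and truncated $L_1$ costs with any number of labels.

### 4.1. Classifying the submodular masks

Define $m(k)=[k\notin\Omega]+[-k\notin\Omega]\in\{0,1,2\}$. Fourier inversion gives

$$\tfrac12m(k)=1-a(0)-\sum_{t\ne0}a(t)\,\omega^{kt}.\tag{3}$$

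A function $f$ on an abelian group is *positive definite* if every finite matrix $[f(k_i-k_j)]$ is positive semidefinite (PSD). On $\mathbb Z_N$ this means that its Fourier coefficients are nonnegative. Since $a(0)\le1$, equation (3) shows that $\Omega$ is submodular exactly when $m$ is positive definite.

We use two facts about the adjacency eigenvalues of graphs.

- A graph with least eigenvalue below $-2$ has an induced subgraph on at most 10 vertices with least eigenvalue below $-2$ [11].
- A connected regular graph with least eigenvalue at least $-2$ is a line graph, a cocktail party graph (a clique minus a perfect matching), or a graph on at most 28 vertices ([3]; see [2, section 3.12]).

**Lemma 1** *For a mask $\Omega\ne\mathbb Z_N$, the following are equivalent.*

1. *$\Omega$ is submodular.*
2. *Every matrix $[m(k_i-k_j)]$ of order at most 10 is PSD.*
3. *The set $Z=\{k:m(k)=2\}$ is a subgroup, and $m$ is constant on its cosets. Moreover, the circulant graph $\Gamma$ on $\mathbb Z_N/Z$ that joins $k+Z$ to $k'+Z$ when $m(k-k')=1$ has least eigenvalue at least $-2$.*

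PROOF: Clearly 1 implies 2.

Assume 2. Since $m$ is not identically zero and $m(0)\in\{0,2\}$, the matrices of order 2 force $m(0)=2$. If $m(z)=2$, the matrix for the points $0,z,k$ is a Gram matrix whose first two vectors coincide. Hence $m(k-z)=m(k)$ for all $k$. So $Z$ is a subgroup and $m$ is constant on its cosets. On coset representatives, $[m(k_i-k_j)]$ is $2I$ plus the adjacency matrix of $\Gamma$. The first fact now gives 3.

Assume 3. The matrix $[m(k-k')]$ over all of $\mathbb Z_N$ arises from a PSD matrix by repeating rows and columns, so it is PSD. This gives 1. ■

**Theorem 2** *Let $\Omega\ne\mathbb Z_N$ be submodular, and let $\Gamma$ have $\nu$ vertices and degree $d$.*

1. *The central line $k=0$ is not acquired.*
2. *The acceleration is $R=2\nu/(2\nu-2-d)\le4$. It exceeds 2 exactly when $\Gamma$ is complete.*
3. *Each component of $\Gamma$ is a cycle, a cocktail party graph, the line graph of a complete bipartite graph with coprime part sizes, or a graph on at most 28 vertices.*

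PROOF: Part 1 says that $m(0)=2$. For part 2, count the skipped lines:

$$N-|\Omega|=\tfrac12\sum_km(k)=\frac{N(2+d)}{2\nu}.$$

We have $d\le\nu-1$, and $\nu\ge2$ because $\Omega$ is nonempty. The claims follow.

For part 3, a component is a connected circulant graph. By the second fact we may assume it is the line graph of a connected graph $X$ with more than 28 edges. Whitney's theorem [21] says that for connected $X$ with at least five vertices, every automorphism of the line graph comes from one of $X$. So $X$ has an automorphism $\sigma$ and an edge $\{e,f\}$ whose images $\{\sigma^je,\sigma^jf\}$ are all the edges.

If $e$ and $f$ lie in one orbit of $\sigma$, then $X$ is regular of degree at most 2, and is a cycle. Otherwise $\sigma^ie$ is adjacent to $\sigma^jf$ exactly when $i\equiv j$ modulo the gcd of the two orbit sizes. Connectivity forces this gcd to be 1, so $X$ is complete bipartite. ■

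Small exceptions do occur. Skipping the lines $k\equiv0,1,2 \pmod 8$ gives a submodular mask whose graph is the square antiprism.

## 5. Hardness of the remaining masks

A single positive sidelobe does not obviously yield a gadget. Its height may be only of order $1/N$, and all other pairs of pixels in the row may interact at least as strongly. We show that the violation can always be accumulated over two large sets. The resulting interaction is within a constant factor of the largest that (2) permits.

### 5.1. A witness of bounded size

The reduction cannot use interactions between adjacent pixels, since the separation cost will overwhelm them. We therefore delete these interactions from (3). For $N\ge3$, put

$$\psi(k)=-\sum_{t\ne0,\pm1}a(t)\,\omega^{kt}=\tfrac12m(k)-\bigl(1-a(0)\bigr)+a(1)\bigl(\omega^k+\omega^{-k}\bigr).\tag{4}$$

We need Cohen's idempotent theorem [4], in the following form. *On a discrete abelian group, an integer-valued linear combination of positive definite functions is a finite integer combination of indicator functions of cosets of subgroups.*

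**Lemma 2** *There is an absolute integer $r\ge3$ with the following property. For every non-submodular mask with $N\ge r$, some $r\times r$ matrix $[\psi(k_i-k_j)]$ has an eigenvalue at most $-1/r$.*

PROOF: Suppose not. For each $r\ge3$ choose a counterexample of width $N_r\ge r$, with functions $a_r,m_r,\psi_r$. Put $\chi_r(k)=e^{2\pi ik/N_r}$.

Let $G=\prod_r\mathbb Z_{N_r}$, regarded as a discrete group, and take all limits along a fixed nonprincipal ultrafilter. A uniformly bounded sequence of functions $f_r$ on $\mathbb Z_{N_r}$ defines a function $f((k_r)_r)=\lim f_r(k_r)$ on $G$, and

$$\sup|f|=\lim\max|f_r|.\tag{5}$$

In this way we obtain functions $m,\psi,\chi$ on $G$. With $a_0=\lim a_r(0)$ and $a_1=\lim a_r(1)$, equation (4) becomes

$$\tfrac12m=\psi+(1-a_0)-a_1(\chi+\bar\chi).\tag{6}$$

By the choice of the counterexamples, $\psi$ is positive definite. The function $\chi$ is a character, and it maps $G$ onto the unit circle because $N_r\to\infty$. Characters and nonnegative constants are positive definite, and $m$ takes values in $\{0,1,2\}$. By Cohen's theorem, $m$ is a finite combination of coset indicators.

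We claim that $a_1=0$. Let $f$ be $\chi$ times the indicator of a coset of a subgroup $G'$.

- If $G'$ has infinite index, $f$ has arbitrarily many translates with disjoint supports. Their average is uniformly as small as we like.
- If $G'$ has finite index, so does $\chi(G')$ in the circle. The circle is divisible, so $\chi(G')$ is the whole circle. Choose $\gamma\in G'$ with $\chi(\gamma)=-1$. The average of $f$ and its translate by $\gamma$ is zero.

Averages of translations commute and do not increase the supremum norm. Composing one for each coset in the expression for $m$, we find finite averages of translates of $m\chi$ that are uniformly as small as we like.

In coordinate $r$, such an average preserves the mean of $m_r\chi_r$. By (3) this mean is $-2a_r(1)$. Equation (5) now gives $a_1=0$.

It follows from (6) that $m$ is positive definite. But by lemma 1, each $m_r$ has a non-PSD matrix $[m_r(k_i-k_j)]$ of order 10, where we repeat points if necessary. There are finitely many such matrices with entries in $\{0,1,2\}$, so their limit is one of them. This limit is a matrix of $m$, a contradiction. ■

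### 5.2. Two sets that repel strongly

**Theorem 3** *There is a constant $c=c(L,\eta)\in(0,1]$ such that the following holds for every non-submodular mask with $N\ge r$ and all admissible maps. In each row we can find, in polynomial time, two sets of pixels $P,P'$ at distance at least 2 from each other with*

$$A(P,P')\ge2cN .$$

PROOF: Fix a row and name its pixels by their columns. Let $W(u,u')=a(u-u')$ when $u-u'\not\equiv0,\pm1 \pmod N$, and let $W(u,u')=0$ otherwise. The eigenvalues of $W$ are the numbers $-\psi(k)$, so $\|W\|\le3$ by (4).

*Step 1: two sets for $W$.* Take $k_1,\dots,k_r$ from lemma 2, with a corresponding real unit eigenvector $\theta$. Put $\phi_i(u)=\omega^{k_iu}$. Then

$$\sum_{u,u'}W(u,u')\Bigl|\sum_i\theta_i\phi_i(u)\overline{\phi_i(u')}\Bigr|^2=-N\sum_{i,j}\theta_i\theta_j\psi(k_i-k_j)\ge\frac Nr .\tag{7}$$

Round each $\phi_i(u)$ to a nearest $D$-th root of unity, where $D=80r^2$. The left side of (7) is a combination, with coefficients $\theta_i\theta_j$, of the Hermitian form of $W$ evaluated at the vectors $\phi_i\bar\phi_j$. Rounding moves each entry of such a vector by at most $2\pi/D$, so it changes the form by at most $12\pi N/D$. Since $\sum_{i,j}|\theta_i\theta_j|\le r$, the rounded sum is still at least $N/(2r)$.

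Group the columns into at most $D^r$ classes according to their rounded values. After rounding, the squared modulus in (7) lies in $[0,r]$ and is constant on each pair of classes. Hence some two classes, not necessarily distinct, have indicator vectors $\xi,\zeta$ with

$$\xi^tW\zeta\ge c_1N,\qquad c_1=\frac1{2r^2D^{2r}} .$$

We can find them by trying all $N^r$ choices of frequencies.

*Step 2: including the coils.* Let $\delta=1/\lceil8L/\eta\rceil$, and round each $S_l(u)$ up to a multiple of $\delta$. Split the supports of $\xi$ and $\zeta$ according to the rounded vector of sensitivities, and keep the best pair of parts. Now

$$\tau:=\xi^tW\zeta\ge c_2N,\qquad c_2=c_1(1+1/\delta)^{-2L}.$$

The rounded vector has a constant value $s$ on the support of $\xi$, and a constant value $s'$ on the support of $\zeta$. For $u,u'$ in these supports, $\langle s,s'\rangle\ge Q(u,u')\ge\eta$ and

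$$\langle s,s'\rangle-Q(u,u')=\sum_l\bigl(s_l-S_l(u)\bigr)s'_l+\sum_lS_l(u)\bigl(s'_l-S_l(u')\bigr).$$

Each term on the right is $\delta$ times a function of $u$ times a function of $u'$, both with values in $[0,1]$. Let $W_Q$ be the entrywise product of $W$ and $Q$. Multiplying by $\xi(u)W(u,u')\zeta(u')$ and summing, we get

$$\langle s,s'\rangle\,\tau=\xi^tW_Q\zeta+\delta\sum_j\xi_j^tW\zeta_j .$$

The last sum has at most $2L$ terms, with explicit vectors $0\le\xi_j\le\xi$ and $0\le\zeta_j\le\zeta$.

If some $\xi_j^tW\zeta_j$ exceeds $2\tau$, replace $(\xi,\zeta)$ by $(\xi_j,\zeta_j)$ and repeat. Each replacement at least doubles $\tau$, and $\tau\le3N$ always. After a bounded number of replacements we therefore have

$$\xi^tW_Q\zeta\ge(\eta-4L\delta)\tau\ge\eta c_2N/2 .$$

*Step 3: separating the sets.* Draw independent fair bits $b_u$ for $u\in\mathbb Z_N$. If $b_u=b_{u+1}=0$, put $u$ in $P$ with probability $\xi(u)$. If $b_u=b_{u+1}=1$, put $u$ in $P'$ with probability $\zeta(u)$. Make these choices independently.

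If $u-u'\equiv0,\pm1$, we never have both $u\in P$ and $u'\in P'$. For any other pair, this event has probability $\xi(u)\zeta(u')/16$. So $P$ and $P'$ are always at distance at least 2, and

$$\mathbb E\,A(P,P')=\tfrac1{16}\,\xi^tW_Q\zeta\ge\eta c_2N/32 .$$

The method of conditional expectations finds sets that attain this bound. Take $c$ to be a positive rational at most $\eta c_2/64$. ■

### 5.3. The reduction

**Theorem 4** *There is a constant $B=B(L,\eta)$ with the following property. Suppose we are given a planar graph on $n\ge2$ vertices, none isolated, a non-submodular mask with $N\ge Bn^8$, admissible maps, and any $K\ge2$. In polynomial time we can compute a vector $\mathbf g$ and a weight $\lambda>0$ such that a maximum independent set of the graph can be read off from any minimizer of*

$$\mathbf x^tA\mathbf x+\mathbf g^t\mathbf x+\lambda\sum_{(p,q)\in\mathcal N_s}|x_p-x_q|,\qquad x_p\in\{0,\dots,K-1\}.\tag{8}$$

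PROOF: We represent each vertex $i$ by a connected set of pixels $C_i$, which we call a wire. Each edge is represented by a pair of sets from theorem 3.

*Ordering the graph.* A planar graph has a visibility representation, computable in polynomial time [18]. The vertices are disjoint vertical segments. Each edge is a horizontal segment that joins its two endpoints and meets no other vertex segment. Number the vertices from left to right and order the edges from top to bottom, breaking ties arbitrarily. Then:

(∗) If $i<f<j$ and $\{i,j\}$ is an edge, the edges at $f$ all precede $\{i,j\}$ or all follow it.

Otherwise the segment of $f$ would meet that of $\{i,j\}$.

*Laying out the wires.* Wire $i$ has a left lane in column $2i$ and a right lane in column $N-2(n+1-i)$. Columns $2n+2$ to $N-2n-2$ are the *middle*. The wires run down the image. At each stage, some initial segment of the wires occupies left lanes and the others occupy right lanes. A *switch* changes the length of this initial segment by one. It takes one row, in which the wire that moves fills the interval between its two lanes.

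Process the edges in order. For the edge $\{i,j\}$ with $i<j$, make at most $n$ switches, until exactly the wires $1,\dots,i$ are on the left. Then reserve five rows $v-2,\dots,v+2$ as the *gadget* of this edge. After each switch and each gadget, leave one row in which the wires simply continue. There are at most $3n$ edges, so we use at most $3n(2n+6)\le15n^2$ rows.

Erase each wire above the gadget of its first edge and below the gadget of its last edge. By (∗), the wires strictly between $i$ and $j$ are now absent from the gadget of $\{i,j\}$ and from the two rows bordering it.

Take $P,P'$ from theorem 3 for the central row $v$ of this gadget, and discard their pixels outside the middle. At most $6n$ columns are affected, so by (2)

$$A(P,P')\ge2cN-5\sqrt{nN}.\tag{9}$$

Complete the gadget as follows.

- Add to wire $i$ the columns of $P$ in rows $v-1$ and $v$. Also add row $v-2$, from the lane of $i$ to the last middle column.
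- Add to wire $j$ the columns of $P'$ in rows $v$ and $v+1$. Also add row $v+2$, from the first middle column to the lane of $j$.

Each resulting set $C_i$ is 4-connected. Distinct sets are disjoint and not adjacent, even diagonally. Indeed, lanes are two columns apart, a horizontal piece stays two columns away from every other occupied lane, $P$ and $P'$ are two columns apart, and all remaining pieces of distinct wires are two rows apart.

*Interactions between wires.* Put $J_{ij}=A(C_i,C_j)$, $\beta=30n^2\sqrt N$ and $\rho=c^2N$. Choose $B$ so large that the layout fits in the image and

$$n^2\beta<\rho/4,\qquad 5\sqrt{nN}+\beta\le cN .$$

Consider two distinct wires in one row. Unless this is the central row of their common gadget, one of them has at most one pixel there. By (2) the row then contributes at most $\sqrt N$ to $J_{ij}$ in absolute value. The central row of a common gadget contributes $A(P,P')$, with an error of at most $2\sqrt N$ from the two lane pixels. Therefore

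$$J_{ij}\ge cN\ge\rho\ \text{ for edges},\qquad |J_{ij}|\le\beta\ \text{ for non-edges}.\tag{10}$$

We also have $J_{ii}\ge\rho$. To see this, let $T$ and $T'$ be the parts of $C_i$ and of a neighbor's wire in the central row of their gadget. Then $A(T,T')\ge cN$ by (9), and $A(T',T')\le N$ by (2). Cauchy–Schwarz gives $A(T,T)\ge c^2N$. The other rows contribute nonnegatively to $J_{ii}$, since $A$ is PSD.

*The energy.* Let $F=\bigcup_iC_i$, and define

$$\Psi(\mathbf x)=\sum_{(p,q)\in\mathcal N_s}|x_p-x_q|+\sum_{\substack{p\in F,\ q\notin F\\ p,q\text{ adjacent}}}(x_q-x_p)+\sum_{q\notin F}x_q .$$

Each term of the second sum combines with a term of the first into a nonnegative quantity. So $\Psi$ is a nonnegative integer. It vanishes exactly when $\mathbf x$ is zero outside $F$ and constant on each wire.

Pick a pixel $p_i\in C_i$ for each $i$, set $\lambda=2KN^2$, and use the energy

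$$\mathbf x^tA\mathbf x-\sum_i(J_{ii}+\rho)\,x_{p_i}+\lambda\Psi(\mathbf x).$$

This has the form (8). Since $\sum_i(J_{ii}+\rho)\le2N^2$, any image with $\Psi\ge1$ has positive energy. The zero image has energy zero. So a minimizer is zero outside $F$ and has a constant value $z_i$ on each $C_i$. Its energy is

$$\sum_iJ_{ii}z_i(z_i-1)-\rho\sum_iz_i+2\sum_{i<j}J_{ij}z_iz_j .$$

If the largest value $z_i$ is at least 2, then by (10) lowering it by one decreases the energy by at least

$$\rho(2z_i-3)-2n\beta z_i\ge z_i(\rho/2-2n\beta)>0 .$$

So every $z_i$ is 0 or 1. If both ends of an edge have value 1, setting one of them to 0 decreases the energy by at least $\rho-2n\beta>0$. So $z$ is the indicator of an independent set. Finally, the energy of any independent set $I$ differs from $-\rho|I|$ by at most $n^2\beta<\rho/4$. A minimizer therefore gives a maximum independent set. ■

Call a sequence of masks and maps *constructible* if, given $n$, a member of width $N\ge n$ can be computed in time polynomial in $n$.

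**Corollary 1** *Fix $K\ge2$ and any constructible sequence of non-submodular masks with admissible maps. Minimizing (1) on this sequence is NP-hard, with $V(t)=\lambda|t|$ and linear $U_p$, where $\lambda$ is part of the input. So is finding an optimal expansion move, or an optimal upward one, for the Potts or truncated $L_1$ cost. If $H$ is injective on real images, these statements hold with $U_p=0$.*

PROOF: Maximum independent set is NP-hard on planar graphs [6]. To obtain (8) from (1), take $\mathbf y=0$ and $U_p(x_p)=g_px_p$. If $H$ is injective then $A$ is invertible, and we can instead take $U_p=0$ and $\mathbf y=-\frac12HA^{-1}\mathbf g$. This gives (8) up to a constant.

The 1-expansions of the zero image are exactly the binary images, and all of them are upward. On binary images the Potts and truncated $L_1$ costs are multiples of $|x_p-x_q|$, so the case $K=2$ applies. ■

## 6. Consequences for common scans

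The table combines theorems 1 and 2 with corollary 1. It concerns convex separation costs, and the hard cases assume a constructible sequence with admissible maps.

| Acquired lines | Acceleration | Exact MAP image |
|---|---|---|
| $k\equiv1 \pmod R$ | 2, 3 or 4 | one graph cut |
| $k\equiv0\pmod R$ (standard SENSE) | at least 2 | NP-hard |
| any mask containing $k=0$ | above 1 | NP-hard |
| any mask | above 4 | NP-hard |

More data can make the problem harder. The odd lines can be handled with one cut, while the odd lines together with the central line give an NP-hard problem.

These results have limits. They concern masks made of whole lines, and they do not cover arbitrary coil phases. The positive result does tolerate some phase. For complex maps, put $Q(p,q)=\sum_l\overline{S_l(p)}S_l(q)$. The cross terms of the shifted mask stay nonpositive if $|\arg Q|$ on aliased pairs is at most $90^\circ$ for $R=2$, or $30^\circ$ for $R=3$. The hardness result is asymptotic and worst-case, and our proof of lemma 2 gives no numerical value for $r$. We have not run scanner experiments.

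### 6.1. Comparison with [14]

The analysis in [14] bounds the error of one expansion move in terms of the pixels left inconsistent. Corollary 1 shows that some error is unavoidable with the standard mask. For admissible coils with an injective encoding, no polynomial-time construction always finds the optimal move, unless P = NP.

The experiments in [14] use accelerations 3, 4 and 5, which fall on both sides of our threshold. In the nonnegative model, a one-line shift at acceleration 3 or 4 gives optimal upward and downward moves for every metric prior, and the global optimum for every convex one. At acceleration 5, corollary 1 applies to every choice of lines.
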